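\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mone}{\mathbf{1}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Deep Neural Networks for Functions with Singularity\\ on Hypersurfaces: Only the Jumps Matter}
\author{Claude}
\date{Autonomous unpublished manuscript}

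\begin{document}
\maketitle

\begin{abstract}
Imaizumi and Fukumizu proved that deep neural networks (DNNs) estimate a function on $[0,1]^D$ with $\beta$-smooth pieces and $\alpha$-smooth boundaries at the rate $(n^{-2\beta/(2\beta+D)}+n^{-\alpha/(\alpha+D-1)})\log^2 n$. We show that the second term is caused by jumps alone. There are two main results. (i) If the jumps have height at most $\Delta$, a DNN estimator that does not know $\Delta$ attains the rate $n^{-2\beta/(2\beta+D)}+\Delta^{2(D-1)/(\alpha+D-1)}n^{-\alpha/(\alpha+D-1)}$, which is minimax optimal up to a constant for every $\Delta$. In particular, a continuous piecewise smooth function is estimated as fast as a globally smooth one, whatever the shape of its pieces. A finer bound replaces $\Delta$ by an integral of the jump height. (ii) For $\alpha\ge1$, we determine the minimax rate of linear estimators for every $\Delta$, and hence the exact phase diagram of the advantage of DNNs. It does not depend on $\alpha$.
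\end{abstract}

\section{Introduction}

One way to study the success of deep learning is to find regression problems in which deep neural networks (DNNs) are provably better than classical methods. Let $(X_i,Y_i)\in[0,1]^D\times\R$ be independent observations from
\begin{align}
Y_i=f^*(X_i)+\xi_i,\qquad i=1,\dots,n, \label{eq:reg}
\end{align}
with Gaussian noise $\xi_i$. We measure an estimator $\hat f$ by its generalization error $R(\hat f,f^*):=\Ep_{f^*}\|\hat f-f^*\|_{L^2(P_X)}^2$.

\citet{IF22} studied the case in which $\alpha$-smooth hypersurfaces divide the cube into pieces, and $f^*$ agrees with a $\beta$-smooth function on each piece. Their Theorem 7 bounds the error of least squares over DNNs of depth at least of order $\log n$ by a multiple of
\begin{align}
\bigl(n^{-2\beta/(2\beta+D)}+n^{-\alpha/(\alpha+D-1)}\bigr)\log^2n. \label{rate:old}
\end{align}
Both exponents are optimal in the worst case. However, \eqref{rate:old} charges the same price for every singularity, whether it is a jump of height one or a crease along which $f^*$ is continuous. This paper shows that the price is set by the jumps, and makes two contributions.

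The first is a generalization bound that depends on the jumps of $f^*$. If they have height at most $\Delta$, then an estimator $\hat f^{DL}$ by DNNs of constant depth satisfies
\begin{align}
R(\hat f^{DL},f^*)\lesssim n^{-2\beta/(2\beta+D)}+\Delta^{\kappa}\,n^{-\alpha/(\alpha+D-1)},\qquad \kappa:=\frac{2(D-1)}{\alpha+D-1}, \label{rate:main}
\end{align}
for all $\alpha,\beta>0$ (Corollary \ref{cor:rate}). The height $\Delta$ is unknown and may depend on $n$. The smooth functions on the pieces may differ by a quantity of order one, since only their mismatch on the boundary is restricted. The rate is minimax optimal for every $\Delta$ (Theorem \ref{thm:minimax}).

For $\alpha\ge1$, the bound holds on a larger class, in which only the set of jumps has to lie on hypersurfaces. In that case $\Delta^\kappa$ can also be replaced, asymptotically, by the integral of the $\kappa$-th power of the jump height. For continuous $f^*$, the second term disappears and the pieces may have any shape. For example, with $D=3$, $\alpha=1$ and $\beta=6$, the rate $n^{-1/3}\log^2n$ in \eqref{rate:old} becomes $n^{-4/5}$.

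The second contribution is the exact comparison with linear estimators. For $\alpha\ge1$, their minimax risk has the order
\begin{align}
n^{-2\beta/(2\beta+D)}+n^{-3/(D+3)}+\Delta^{2D/(D+1)}n^{-1/(D+1)} \label{rate:lin}
\end{align}
(Theorem \ref{thm:linear}). Thus they pay for creases as well as for jumps. Table \ref{tab:phase} shows the resulting phase diagram. Corollary 20 of \citet{IF22} gives an advantage of DNNs when $\alpha,\beta\ge1$ and $\alpha<2\beta(D-1)/D$. Their introduction describes a further region, with large $\alpha$, in which the two rates agree. By \eqref{rate:main} and \eqref{rate:lin}, there is no such region when $\beta>1/2$.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Jump height & DNNs outperform all linear estimators if and only if\\
\midrule
$\Delta\asymp1$ & $\beta>1/2$\\
$\Delta=n^{-\theta}$ & $\beta>3/2$ or $\theta<(2\beta-1)/(4\beta+2D)$\\
$\Delta=0$ & $\beta>3/2$\\
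\bottomrule
\end{tabular}
\caption{The phase diagram. It is the same for every $\alpha\ge1$.}\label{tab:phase}
\end{table}

The reason for \eqref{rate:main} is that a crease never has to be located. A continuous function can switch from one smooth branch to another only where the branches meet. On a small cube the branches are close to polynomials, and the places where polynomials nearly meet cut the cube into a bounded number of connected cells. A bounded number of bits therefore tells which branch to use where.

As in \citet{IF22}, the estimator uses global minimizers of the empirical risk, and we do not analyze training algorithms. The numbers of branches and hypersurfaces are fixed.

\subsection{Related Studies}

The rate \eqref{rate:old} goes back to \citet{IF19} for ReLU networks and builds on \citet{PV18}. \citet{OK22} obtain it adaptively, up to logarithms. \citet{LCL25} treat more general boundaries through tree-based approximation, with the exponents of the case $\alpha=1$. The rates stated for piecewise smooth functions in these works do not depend on the height of the jumps. For globally smooth functions, \citet{Nag26} removes the logarithms from the rate of ReLU networks, and \citet{LWWZ26} use constant depth with smooth activations. For piecewise constant functions, the factor $\Delta^\kappa$ is a rescaling of the classical boundary rate \citep{KT93}. The main new point here is that this factor persists when the branches are far apart away from the boundary.

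Continuous selections of smooth functions are a standard model in nonsmooth analysis \citep{Sch12}. \citet{AL18} approximate functions of the form $g_1+\max\{g_2,0\}$ to high order, and a ReLU network can of course form maxima and minima. General continuous selections are not formed from their branches in this way (Remark \ref{rem:examples}).

Our proofs borrow several ideas. Combining Taylor polynomials with the bounded complexity of semialgebraic sets is due to Yomdin; see \citet{YC04}. Adaptive dyadic partitions with a bounded number of bits per cube go back to \citet{BS67}, and \citet{CWBB09} code smooth boundaries in a similar way. Storing many bits in one weight is the bit extraction technique \citep{BMM98,Yar18,Sie23}.

For linear estimators, Proposition 15 of \citet{IF22} gives the lower bound $n^{-\alpha/(2\alpha+D-1)}$. \citet{ASW12} find the rate $n^{-1/(D+1)}$ for local polynomial filters and point out the threshold $\beta=1/2$. The exponents in our linear lower bounds are known from ridge function classes \citep{Can03,PN23,SX24}, and we give a short proof for the present model. The threshold $3/2$ is familiar from the action of $g\mapsto|g|$ on Sobolev spaces \citep{BM91}. What Theorem \ref{thm:linear} adds is a two-sided rate on the piecewise smooth class, uniformly in $\Delta$.

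\subsection{Paper Organization}

Section \ref{sec:DNN} defines the networks and the estimator, and Section \ref{sec:class} defines the function classes. Section \ref{sec:rate} gives the generalization bound and its optimality. Section \ref{sec:compare} treats linear estimators, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

\subsection{Notation}

Let $I=[0,1]$, $D\ge2$ and $[m]=\{1,\dots,m\}$. For a vector $x$, $|x|$ is the maximum norm, and $x_{-d}$ is $x$ without its $d$-th entry. We sometimes write $x=(y,z)$ with $z=x_D$. The norm of $L^2(I^D)$ is $\|\cdot\|_2$, and $\mN(\varepsilon,\mG)$ is the covering number of $\mG$ in the uniform norm. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $\alpha,\beta,D,F,M,J$, the noise variance, the bounds on the design density, the activation, and the fixed tuning constants. They never depend on $n$, $\Delta$ or $f^*$. All statements are for $n$ larger than such a constant.

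\section{Deep Neural Networks}\label{sec:DNN}

A DNN with $L$ layers is a function $g=A_L\circ\eta\circ A_{L-1}\circ\dots\circ\eta\circ A_1$, where the $A_i$ are affine maps and the activation $\eta:\R\to\R$ acts on each coordinate. Let $\mG(L,S,B)$ be the set of DNNs $g:I^D\to\R$ with at most $L$ layers, at most $S$ nonzero parameters, all parameters in $[-B,B]$, and $\|g\|_\infty\le\bar F$. Here $\bar F$ is a fixed constant.

\begin{assumption}\label{asmp}
The activation $\eta$ is Lipschitz and satisfies both of the following.
\begin{itemize}
\item[(i)] Some function $\rho(t)=a_0+a_1\eta(t)+a_2\eta(t+1)$ satisfies $|\rho(t)-\mone_{\{t\ge0\}}|\lesssim1/(1+|t|)$ on $\R$.
\item[(ii)] For some $t_0\in\R$ and $a_3\ne0$, $\eta(t_0+t)=\eta(t_0)+a_3t+O(t^2)$ as $t\to0$.
\end{itemize}
\end{assumption}

Every activation in Assumption 1 of \citet{IF22} has these properties. In (i), one rescales $\eta$ if it is bounded, and $\eta(t+1)-\eta(t)$ otherwise. Examples are the sigmoid, ReLU, leaky ReLU, softplus and Swish. Assumption \ref{asmp} is in force throughout.

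\subsection{Regression Problem and Estimator by DNNs}

In \eqref{eq:reg}, $\xi_i\sim N(0,\sigma^2)$ with $\sigma>0$ is independent of $X_i$. The law $P_X$ of $X_i$ has a density $p_X$ that is bounded above and away from zero. For given $L$ and $B$, let
\begin{align*}
\hat f_S\in\operatorname*{argmin}_{g\in\mG(L,S,B)}\sum_i(Y_i-g(X_i))^2 .
\end{align*}
This is the estimator of \citet{IF22}. The best size $S$ depends on the jumps of $f^*$, so we select it by validation. We compute $\hat f_1,\dots,\hat f_n$ on the first half of the sample, and let $\hat f^{DL}$ be the one with the smallest squared error on the second half.

\section{Characterization of Functions with Singularity}\label{sec:class}

Fix $\alpha,\beta>0$, $F\ge1$, and integers $M\ge2$ and $J\ge1$.

\medskip\noindent\textbf{Smooth Functions}:
The H\"older ball $H_F^\beta(I^D)$ consists of the functions whose derivatives of order at most $s=\lceil\beta\rceil-1$ are bounded by $F$, and whose derivatives of order $s$ are $(\beta-s)$-H\"older with constant $F$.

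\medskip\noindent\textbf{Hypersurfaces}:
For $j\in[J]$, take $h_j\in H_F^\alpha(I^{D-1})$ and $d_j\in[D]$, and set
\begin{align*}
u_j(x)=x_{d_j}-h_j(x_{-d_j}),\qquad\Gamma_j=\{x\in I^D:u_j(x)=0\},\qquad\Gamma=\textstyle\bigcup_j\Gamma_j .
\end{align*}
For $y\in I^{D-1}$, let $\gamma_j(y)\in\R^D$ be the point with $x_{-d_j}=y$ and $x_{d_j}=h_j(y)$.

\medskip\noindent\textbf{Piecewise Smooth Functions}:
The class $\mF$ consists of all $f:I^D\to\R$ for which there are \emph{branches} $f_1,\dots,f_M\in H_F^\beta(I^D)$ and a set $\Gamma$ as above such that
\begin{align*}
f(x)\in\{f_1(x),\dots,f_M(x)\}\ \text{ for all }x\in I^D,\qquad f\text{ is continuous at every }x\notin\Gamma .
\end{align*}
The subclass $\mF^{PS}$ requires in addition that $f(x)=f_m(x)$ for $x\notin\Gamma$, with an index $m$ determined by the signs of $u_1(x),\dots,u_J(x)$. This is the class $\mF^{PS}_{\alpha,\beta,M}$ of \citet{IF22}, with the values on the null set $\Gamma$ taken from the branches, for instance as limits from outside $\Gamma$.

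\medskip\noindent\textbf{Jumps}:
The \emph{jump height} of $f$ at $x\in I^D$ is
\begin{align*}
\omega_f(x)=\lim_{r\downarrow0}\sup\bigl\{|f(x')-f(x'')|:x',x''\in I^D,\ |x'-x|<r,\ |x''-x|<r\bigr\}.
\end{align*}
We put $\omega_f=0$ outside $I^D$. This function is upper semicontinuous and vanishes off $\Gamma$. For $\Delta\in[0,2F]$, let $\mF(\Delta)$ and $\mF^{PS}(\Delta)$ be the subclasses on which $\sup\omega_f\le\Delta$. The choice $\Delta=2F$ gives the full classes. The class $\mF(0)$ consists of all continuous selections of $M$ branches, and does not involve $\alpha$ or $J$.

We use two finer measures of the jumps. A \emph{dyadic cube} of level $l\ge0$ is a set $Q=x_Q+[0,2^{-l})^D\subset[0,1)^D$ with $x_Q\in2^{-l}\Z^D$. Writing $l(Q)$ for its level, define
\begin{align*}
N_n(f)&=\#\Bigl\{Q\text{ dyadic}:\ \sup_{x\in Q}\omega_f(x)^2\;2^{-l(Q)(\alpha+D-1)}>1/n\Bigr\},\\
\mE_r(f)&=\sum_{j\in[J]}\int_{I^{D-1}}\sup_{|x-\gamma_j(y)|\le r}\omega_f(x)^\kappa\,dy,\qquad r\ge0,
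\end{align*}
with $\kappa$ as in \eqref{rate:main}. Informally, $N_n(f)$ counts the cubes in which a smooth displacement of the jump would be visible above the noise. By upper semicontinuity and dominated convergence, $\mE_r(f)\downarrow\mE_0(f)$ as $r\downarrow0$. For $\alpha\ge1$, $\mE_0(f)$ is comparable to the surface integral of $\omega_f^\kappa$ over $\Gamma$.

\begin{remark}[Examples without jumps]\label{rem:examples}
Let $g(y,z)=(z-\frac12)^2-v(y)$ with a small smooth $v\ge0$, and let $f=g\,\mone_{\{z>1/2+\sqrt{v(y)}\}}$. Then $f$ is a continuous selection of $g$ and $0$. Its crease may be only Lipschitz, and $f$ is not obtained from $g$ and $0$ by maxima and minima. Next, a small multiple of $\max\{e^{-1/x_1}\sin(1/x_1),0\}$ belongs to $\mF(0)$. Its creases have infinite total area, so it is not in $\mF^{PS}$ for any $J$ when $\alpha\ge1$.
\end{remark}

\section{Generalization Error of Deep Neural Networks}\label{sec:rate}

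\subsection{Approximation Result}

The approximation rests on two facts. The first is that, on a connected set, a function with small jumps can move only between branches that come close to each other.

\begin{lemma}[Branch selection]\label{lem:select}
Let $E\subset I^D$ be connected, and let $p_1,\dots,p_M$ be continuous on $E$. Suppose that $\min_m|f-p_m|\le\varepsilon$ and $\omega_f+2\varepsilon\le\tau$ on $E$. Call $m$ and $m'$ \emph{linked} if $|p_m-p_{m'}|\le\tau$ at some point of $E$. Then there is $m_0\in[M]$ with
\begin{align*}
\sup_E|f-p_{m_0}|\le\varepsilon+M\max_{m,m'\ \mathrm{linked}}\ \sup_E|p_m-p_{m'}| .
\end{align*}
\end{lemma}

The second fact provides boundedly many connected sets on which polynomials that are close at one point are close everywhere. It is the cylindrical algebraic decomposition of \citet{Col75}; see \citet[Chapters 5 and 11]{BPR06}. The decomposition is applied to generic polynomials, with the coefficients ordered before the variables, so that each nonempty fiber is itself a cell.

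\begin{lemma}[Cell decomposition]\label{lem:cad}
Fix $r$ and $s$. Let $\mathbf c\in\R^K$ list the coefficients of $r$ polynomials of degree at most $s$ on $\R^D$. There is a finite partition $\mZ$ of $\R^K\times\R^D$, depending only on $r,s,D$, with the following properties. Each $Z\in\mZ$ is a finite Boolean combination of polynomial inequalities with integer coefficients. Each nonempty fiber $Z_{\mathbf c}=\{x:(\mathbf c,x)\in Z\}$ is connected, and each of the $r$ polynomials has a constant sign in $\{-,0,+\}$ on it.
\end{lemma}

\begin{theorem}[Approximation Error]\label{thm:approx}
There are constants $L_0,c_0,C_0,F_0$ with the following property. Suppose that either
\begin{itemize}
\item[(a)] $\alpha\ge1$, $f\in\mF$, and $T=n^{D/(2\beta+D)}+N_n(f)$, or
\item[(b)] $\alpha>0$, $f\in\mF^{PS}(\Delta)$, and $T=n^{D/(2\beta+D)}+(n\Delta^2)^{(D-1)/(\alpha+D-1)}$.
\end{itemize}
If $\bar F\ge F_0$, then some $g\in\mG(L_0,C_0T/\log n,n^{c_0})$ satisfies $\|g-f\|_2^2\le C_0T/n$.
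\end{theorem}

\subsection{Generalization Result}

From now on, fix constants $L\ge L_0$, $\bar F\ge F_0$ and $c_B\ge c_0$, and let $B=n^{c_B}$. The following is our first main result.

\begin{theorem}[Generalization Error]\label{thm:gen}
Let $f^*$ and $T$ be as in case (a) or (b) of Theorem \ref{thm:approx}. Then
\begin{align*}
R(\hat f^{DL},f^*)\lesssim T/n .
\end{align*}
Without validation, $R(\hat f_S,f^*)\lesssim(S\log n)/n$ whenever $C_0T/\log n\le S\le n$.
\end{theorem}

\begin{corollary}\label{cor:rate}
The bound \eqref{rate:main} holds on $\mF^{PS}(\Delta)$ for all $\alpha>0$, and on $\mF(\Delta)$ for $\alpha\ge1$. Moreover, for $\alpha\ge1$ there is a sequence $r_n\asymp n^{-1/(2\beta+D)}$ such that every $f^*\in\mF$ satisfies
\begin{align}
R(\hat f^{DL},f^*)\lesssim n^{-2\beta/(2\beta+D)}+\mE_{r_n}(f^*)\,n^{-\alpha/(\alpha+D-1)} . \label{rate:energy}
\end{align}
\end{corollary}

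With $\Delta=2F$, the corollary gives \eqref{rate:old} without the logarithms. The second term of \eqref{rate:old} dominates when $\alpha<2\beta(D-1)/D$. In that case the gain is a power of $n$ as soon as $\Delta\le n^{-\theta}$ for some $\theta>0$.

\subsection{Minimax Lower Bound of Generalization Error}

Let $\mR(\mU)=\inf_{\hat f}\sup_{f^*\in\mU}R(\hat f,f^*)$, where the infimum is over all estimators. The next theorem shows that \eqref{rate:main} is optimal for every $\Delta$. It also shows that the integral in \eqref{rate:energy} is the correct local constant, up to fixed factors, around a function with one hypersurface.

\begin{theorem}[Minimax Rates]\label{thm:minimax}
\leavevmode
\begin{itemize}
\item[(i)] For all $\alpha,\beta>0$, uniformly in $\Delta\in[0,2F]$,
\begin{align*}
\mR(\mF^{PS}(\Delta))\asymp n^{-2\beta/(2\beta+D)}+\Delta^\kappa n^{-\alpha/(\alpha+D-1)} .
\end{align*}
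For $\alpha\ge1$, the same holds for $\mF(\Delta)$.
\item[(ii)] Let $J=1$ and $1\le\alpha<2\beta(D-1)/D$. Fix $f_1,f_2\in H_F^\beta(I^D)$ and write $f^h=f_1\mone_{\{z\le h(y)\}}+f_2\mone_{\{z>h(y)\}}$. Fix $h\in H^\alpha_{F/2}(I^{D-1})$ with $0<h<1$, and let $\mU_r=\{f^{h'}:h'\in H_F^\alpha(I^{D-1}),\ \|h'-h\|_\infty\le r\}$. Then
\begin{align*}
\mE_0(f^h)\lesssim\lim_{r\downarrow0}\liminf_{n\to\infty}n^{\frac{\alpha}{\alpha+D-1}}\mR(\mU_r)
\le\lim_{r\downarrow0}\limsup_{n\to\infty}n^{\frac{\alpha}{\alpha+D-1}}\sup_{f^*\in\mU_r}R(\hat f^{DL},f^*)\lesssim\mE_0(f^h).
\end{align*}
\end{itemize}
\end{theorem}

\subsection{Singularity Control by Deep Neural Networks}

The usual construction approximates the branches and the hypersurface separately. Suppose that $f$ is continuous, its branches are Lipschitz, and the hypersurface is approximated within $\delta$. The wrong branch is then used on a set of volume $O(\delta)$, with an error $O(\delta)$. This reasoning leads to the term $n^{-3\alpha/(3\alpha+D-1)}$, which still depends on $\alpha$.

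Our network stores no approximation of a crease. It computes a partition of each small cube from the approximate branches, by Lemma \ref{lem:cad}, and stores one branch index for each cell. This partition need not resemble the true pieces. By Lemma \ref{lem:select}, the stored branch is close to the true one throughout the cell. A hypersurface has to be resolved only where its jump exceeds the accuracy of the branches.

\section{Advantages of DNNs with Singularity}\label{sec:compare}

\subsection{Exact Rate of Linear Estimators}

\begin{definition}[Linear Estimator]
An estimator is \emph{linear} if $\hat f(x)=\sum_{i\in[n]}\Upsilon_i(x;X_1,\dots,X_n)Y_i$ with measurable functions $\Upsilon_i$. These may depend on $P_X$ and on the function class. We write $\mR^{\mathrm{lin}}(\mU)$ for the minimax risk over linear estimators.
\end{definition}

\begin{theorem}[Linear Minimax Rate]\label{thm:linear}
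Let $\alpha\ge1$ and $\beta>0$. Uniformly in $\Delta\in[0,2F]$, both $\mR^{\mathrm{lin}}(\mF^{PS}(\Delta))$ and $\mR^{\mathrm{lin}}(\mF(\Delta))$ have the order \eqref{rate:lin}.
\end{theorem}

\subsection{Advantage of DNNs against Linear Estimators}

Comparing the two rates gives our second main result.

\begin{corollary}[Advantage of DNNs]\label{cor:phase}
Let $\alpha\ge1$ and $\Delta\asymp n^{-\theta}$ with $\theta\in[0,\infty]$, where $\theta=\infty$ means $\Delta=0$. Let $\mU$ be $\mF^{PS}(\Delta)$ or $\mF(\Delta)$. If
\begin{align}
\beta>\frac32\qquad\text{or}\qquad\theta<\frac{2\beta-1}{4\beta+2D}, \label{cond:phase}
\end{align}
then $\mR^{\mathrm{lin}}(\mU)/\sup_{f^*\in\mU}R(\hat f^{DL},f^*)$ grows like a positive power of $n$. Otherwise this ratio is of order one.
\end{corollary}

\section{Conclusion}\label{sec:concl}

The statistical cost of a singular hypersurface is governed by the height of the jump across it. DNNs of constant depth adapt to this height and attain the minimax rate up to a constant. Creases do not change their rate, while they limit linear estimators to the rate of $3/2$-smooth functions. Our constants depend on the number $M$ of branches. For $\beta>1$ some dependence is unavoidable, because continuous piecewise affine functions approximate every Lipschitz function. We have not determined the sharp dependence on $M$ for $\mF(0)$, nor the linear minimax rate for $\alpha<1$.

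\appendix

\section{Proof Overview}

Appendix \ref{app:tree} approximates $f$ by a piecewise polynomial $\tilde f$. This function is described by trees with $O(T)$ nodes and a bounded number of bits at each node. Appendix \ref{app:net} stores about $\log n$ nodes in each weight and evaluates $\tilde f$ at constant depth, which proves Theorem \ref{thm:approx}. Networks of this size have entropy $O(T)$, and Appendix \ref{app:gen} deduces the generalization bounds. Appendix \ref{app:lower} proves their optimality, and Appendix \ref{app:lin} treats linear estimators.

\section{Approximation by Labeled Trees}\label{app:tree}

\begin{proof}[Proof of Lemma \ref{lem:select}]
For each connected component $V\subset[M]$ of the graph of links, let $E_V$ be the set of $x\in E$ with $|f(x)-p_m(x)|\le\varepsilon$ for some $m\in V$. These sets cover $E$. Suppose that $x\in E$ lies in the closures of both $E_V$ and $E_{V'}$. Passing to subsequences with fixed indices, we find $m\in V$ and $m'\in V'$ with
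\begin{align*}
|p_m(x)-p_{m'}(x)|\le2\varepsilon+\omega_f(x)\le\tau .
\end{align*}
Hence $V=V'$. The relative closures of the finitely many sets $E_V$ are thus disjoint. Since $E$ is connected, only one of them is nonempty, and $E=E_V$ for that $V$. Take any $m_0\in V$. Every $m\in V$ is joined to $m_0$ by fewer than $M$ links, and the triangle inequality gives the claim.
\end{proof}

\subsection{Preparation}

\textbf{Rounding.}
Let $k=\lceil\max\{\alpha,1/\alpha,1/\beta\}\log_2n\rceil$. For $x\in[0,1)^D$, let $\bar x$ be obtained by truncating each coordinate to $k$ binary digits. Consider a dyadic cube of level $k$ that misses $\Gamma$. There $f$ is continuous, so its image is an interval. This interval is covered by the images of the $M$ branches, and therefore has length $O(2^{-k(\beta\wedge1)})=O(1/n)$. The other cubes of level $k$ have total volume $O(2^{-k(\alpha\wedge1)})=O(1/n)$. Hence
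\begin{align}
\int|f(\bar x)-f(x)|^2dx\lesssim1/n . \label{eq:round}
\end{align}

\medskip\noindent\textbf{Polynomials with bounded increments.}
Let $g$ lie in a H\"older ball of order $s$ and bounded radius. For a dyadic cube $Q$ of level $l$, let $P_Q$ be the Taylor polynomial of $g$ at $x_Q$ of degree $\lceil s\rceil-1$. Let $Q'$ be the parent of $Q$, and put $p_{Q'}=0$ if $l=0$. Define recursively
\begin{align}
p_Q(x)=p_{Q'}(x)+2^{-\lfloor ls\rfloor}\sum_{\|a\|_1<s}\lambda_{Q,a}\bigl(2^l(x-x_Q)\bigr)^a . \label{eq:incr}
\end{align}
Here $a$ is a multi-index, and the $\lambda_{Q,a}$ are the coefficients of $2^{\lfloor ls\rfloor}(P_Q-p_{Q'})$ in this basis, rounded to the nearest integer. Whatever $p_{Q'}$ is, we have $|p_Q-P_Q|\lesssim2^{-ls}$ on $Q$. So there is an integer constant $C_1$ with
\begin{align}
|g-p_Q|\le C_12^{-\lfloor ls\rfloor}\quad\text{on }Q. \label{eq:taylor}
\end{align}
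Applying this to $Q'$ gives $|P_Q-p_{Q'}|\lesssim2^{-ls}$ on $Q$, and this bound is trivial for $l=0$. All norms on polynomials of bounded degree are equivalent, so the integers $\lambda_{Q,a}$ are bounded by a constant.

A \emph{tree} is a finite family of dyadic cubes with root $[0,1)^D$, in which each node has either all of its $2^D$ children or none. Its leaves partition $[0,1)^D$. All labels below come from a fixed finite alphabet.

\subsection{Case (a)}

Starting from the root, split a cube $Q$ of level $l$ whenever
\begin{align*}
2^{-l(2\beta+D)}>1/n\qquad\text{or}\qquad\sup_Q\omega_f^2\;2^{-l(\alpha+D-1)}>1/n .
\end{align*}
The resulting tree has $O(T)$ nodes. A split cube satisfies $2^{2l}\le4F^2n$, so the depth is at most $\log_2n\le k$.

Apply \eqref{eq:incr} to each $f_m$ with $s=\beta$, and to each $u_j$ with $s=\alpha$. Label each node with the resulting integers $\lambda_{Q,a}$. Fix a leaf $Q$ of level $l$, and call the polynomials at this leaf $p_m$ and $q_j$. By \eqref{eq:taylor}, on $Q$ we have
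\begin{align*}
|f_m-p_m|\le\varepsilon_l:=C_12^{-\lfloor l\beta\rfloor},\qquad|u_j-q_j|\le\delta_l:=C_12^{-\lfloor l\alpha\rfloor}.
\end{align*}
Let $\bar\omega_l$ be the smallest integer power of two that is at least $(2^{l(\alpha+D-1)}/n)^{1/2}$, and put $\tau_l=\bar\omega_l+2\varepsilon_l$. Since $Q$ is a leaf, $\omega_f\le\bar\omega_l$ on $Q$. Apply Lemma \ref{lem:cad} to the polynomials
\begin{align}
x_d-x_{Q,d},\quad x_d-x_{Q,d}-2^{-l},\quad q_j\pm\delta_l,\quad p_m-p_{m'}\pm2\varepsilon_l,\quad p_m-p_{m'}\pm\tau_l, \label{eq:family}
\end{align}
for all $d,j,m,m'$, and let $\mathbf c(Q)$ be their coefficient vector. Each fiber $E=Z_{\mathbf c(Q)}$ lies inside $Q$ or is disjoint from it. For a nonempty fiber inside $Q$, there are two possibilities.
\begin{itemize}
\item For all $j$, $|q_j|>\delta_l$ on $E$. Then $E$ misses $\Gamma$, and Lemma \ref{lem:select} applies with $\tau=2\varepsilon_l$.
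\item For some $j$, $|q_j|\le\delta_l$ on $E$. Then $|u_j|\le2\delta_l$ on $E$, and Lemma \ref{lem:select} applies with $\tau=\tau_l$.
\end{itemize}
The signs of \eqref{eq:family} are constant on $E$, so in both cases linked pairs satisfy $|p_m-p_{m'}|\le\tau$ on all of $E$. We obtain an index $m_Q(Z)$ with $|f-p_{m_Q(Z)}|\le\varepsilon_l+M\tau$ on $E$. Define $m_Q(Z)$ arbitrarily for the other $Z$, and add the map $m_Q:\mZ\to[M]$ to the label of the leaf. There are only boundedly many such maps.

Define $\tilde f=p_{m_Q(Z)}$ on $Q\cap Z_{\mathbf c(Q)}$. Then $|\tilde f|\le F+\varepsilon_l\le2F$, and at every point of $Q$,
\begin{align*}
|\tilde f-f|\lesssim\varepsilon_l+\bar\omega_l\,\mone_{\{\min_j|u_j|\le2\delta_l\}} .
\end{align*}
If $x\in Q$, then $\bar x\in Q$. Also $2^{-k}\le n^{-\alpha}\le\delta_l$, so $|u_j(\bar x)|\le2\delta_l$ implies $|u_j(x)|\lesssim\delta_l$. Integrating first in $x_{d_j}$, we see that this happens on a part of $Q$ of volume $O(\delta_l2^{-l(D-1)})$. Therefore
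\begin{align*}
\int_Q|\tilde f(\bar x)-f(\bar x)|^2dx\lesssim2^{-l(2\beta+D)}+\bar\omega_l^2\,2^{-l(\alpha+D-1)}\lesssim1/n .
\end{align*}
Summing over the leaves and using \eqref{eq:round} gives
\begin{align}
\int|\tilde f(\bar x)-f(x)|^2dx\lesssim T/n . \label{eq:tilde}
\end{align}

\subsection{Case (b)}

Take the complete tree of depth $l$, where $2^l\asymp n^{1/(2\beta+D)}$. Choose a multiple $\tau$ of $\varepsilon_l$ in $[\Delta+2\varepsilon_l,\Delta+3\varepsilon_l]$. Repeat the construction above without the $q_j$, using this $\tau$ on every fiber. We obtain piecewise polynomials $p_m$ and $f^\circ$ such that, everywhere on $[0,1)^D$,
\begin{align*}
|f_m-p_m|\le\varepsilon_l,\qquad|f-f^\circ|\le\tau':=\varepsilon_l+M\tau .
\end{align*}
Next take the complete tree on $[0,1)^{D-1}$ of depth $l'$, where $2^{l'}\asymp(1+n\Delta^2)^{1/(\alpha+D-1)}$. Both trees have $O(T)$ nodes and depth at most $\log_2n$. Applying \eqref{eq:incr} to $h_j$ gives a piecewise polynomial $\tilde h_j$ with $|h_j-\tilde h_j|\le\delta_{l'}$.

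At a point $x$, let $m$ be the index that $f$ assigns to the sign pattern $(\operatorname{sign}(x_{d_j}-\tilde h_j(x_{-d_j})))_j$, with an arbitrary choice if none is assigned. Put $\tilde f(x)=p_m(x)$ if $|p_m(x)-f^\circ(x)|\le\varepsilon_l+\tau'$, and $\tilde f(x)=f^\circ(x)$ otherwise. Then $|\tilde f|\le2F$ and $|\tilde f-f|\le\varepsilon_l+2\tau'\lesssim\varepsilon_l+\Delta$ everywhere.

If $\min_j|u_j(x)|>\delta_{l'}$, the sign pattern is the true one. The test then succeeds, and $|\tilde f(x)-f(x)|\le\varepsilon_l$. Since $|u_j(\bar x)-u_j(x)|\lesssim1/n$, we get
\begin{align*}
\int|\tilde f(\bar x)-f(\bar x)|^2dx\lesssim\varepsilon_l^2+\Delta^2(\delta_{l'}+1/n)\lesssim T/n .
\end{align*}
So \eqref{eq:tilde} holds in this case too.

\section{Proof of Theorem \ref{thm:approx}}\label{app:net}

A \emph{circuit} is an acyclic network of gates. Each gate forms an affine combination $v$ of its inputs, and returns either $v$ (a linear gate) or $\mone_{\{v\ge0\}}$ (a threshold gate). The \emph{size} is the number of gates and wires. All circuits below have depth $O(1)$, and their weights are dyadic rationals with $O(k)$ binary digits. Inserting copying gates makes such a circuit layered, at the cost of a constant factor in size. We use two tools.

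\medskip\noindent\textbf{Arithmetic.}
Negation, and AND and OR of any number of bits, are threshold gates. The sum of $O(k)$ binary numbers with $O(k)$ digits, and the product and comparison of two such numbers, have threshold circuits of constant depth whose size and integer weights are polynomial in $k$ \citep{CSV84}.

\medskip\noindent\textbf{Digit extraction.}
Let $\zeta=D/(4\beta+2D)$. The first $O(k)$ binary digits of $t\in[0,1)$ are computed by a circuit of size $O(n^\zeta\log n)$, as follows. Suppose that the truncation $t_i$ of $t$ to $i$ digits is available, and let $r\le\lceil\zeta\log_2n\rceil$. Form the gates $\mone_{\{t-t_i-a2^{-i-r}\ge0\}}$ for $1\le a<2^r$. Then $t_{i+r}-t_i$ is $2^{-i-r}$ times their sum. Each of the next $r$ digits is a combination of these gates with coefficients in $\{0,\pm1\}$. A bounded number of rounds suffices.

\begin{lemma}[Tree lookup]\label{lem:lookup}
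Consider a labeled tree in dimension $D$ or $D-1$, with $O(T)$ leaves and depth at most $k$. There is a circuit of size $O(T/k)+n^\zeta k^{O(1)}$ that takes the digits of a rounded point $\bar x$ and returns, for every $l\le k$, the label of the node of level $l$ containing $\bar x$, or a blank if there is no such node.
\end{lemma}

\begin{proof}
Interleave the digits of the coordinates of $\bar x$ into one integer $\mu$, using a single linear gate. Each dyadic cube of level at most $k$ corresponds to an interval of values of $\mu$. Order the leaves accordingly and cut them into $O(1+T/k)$ blocks of at most $k$ consecutive leaves.

The leaves of one block, together with all their ancestors, form a subtree with $O(k)$ nodes. Indeed, the nodes contained in the union of the block form a forest in which each internal node has at least two children, so there are at most $2k$ of them. Every other node of the subtree contains the first or the last leaf of the block, so there are at most $2(k+1)$ of those.

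Record a depth-first traversal of this subtree as a word. On entering a node, write its label and its position among the children of its parent. On leaving a node, write a closing symbol. After padding, the words of all blocks have a common length $O(k)$ over a fixed alphabet. Regard the word of block $i$ as a number $w_i\in[0,1)$ with $O(k)$ binary digits. If block $i$ begins at the value $\mu_i$, then the word of the block containing $\bar x$ is
\begin{align*}
w_1+\sum_{i\ge2}(w_i-w_{i-1})\mone_{\{\mu-\mu_i\ge0\}} .
\end{align*}
This costs $O(1)$ gates and wires per block. Digit extraction recovers the symbols.

It remains to read the word. Let $e_i$ be the number of entering symbols minus the number of closing symbols up to position $i$. A node entered at position $i$ has level $e_i-1$. The node entered at $i'\le i$ is this node or one of its ancestors exactly when $e_{i''}\ge e_{i'}$ for all $i'\le i''\le i$. A node contains $\bar x$ exactly when, for it and each of its ancestors other than the root, the recorded position equals the digits of $\bar x$ at that level. These conditions, and the selection of one label for each level, use a bounded number of layers of counting, comparisons, AND and OR. Their total size is $k^{O(1)}$.
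\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
\textbf{Step (i). A circuit for $\tilde f(\bar x)$.}
Extract the digits of $\bar x$ from $x$ and apply Lemma \ref{lem:lookup}. The last nonblank label identifies the level $l$ of the leaf $Q$ containing $\bar x$. The corners of $Q$ and of its ancestors are truncations of $\bar x$. By \eqref{eq:incr}, each coefficient of $p_m$ and $q_j$ is a sum of $O(k)$ products of boundedly many available numbers. The values $\varepsilon_l,\delta_l,\tau_l$ are read from a table with at most $k+1$ rows. All these numbers are dyadic rationals with $O(k)$ digits, so arithmetic circuits compute $\mathbf c(Q)$ exactly.

The set $Z\in\mZ$ containing $(\mathbf c(Q),\bar x)$ is determined by the signs of a fixed list of integer polynomials, which are also evaluated exactly. The label of the leaf gives $m_Q(Z)$, and we evaluate $p_{m_Q(Z)}(\bar x)$. Case (b) needs one more lookup for each $h_j$ and a bounded number of further arithmetic operations.

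Let $F'$ be the smallest power of two larger than $2F$. We arrange that the last layer consists of threshold gates that return the binary digits of $\tilde f(\bar x)+F'\in[0,2F')$. Since $T\ge n^{2\zeta}$, the total size is $O(T/k)+n^\zeta k^{O(1)}=O(T/\log n)$.

\textbf{Step (ii). From the circuit to a DNN.}
Let $G$ be the set of $x$ whose coordinates are all at distance at least $2^{-k}/n$ from $2^{-k}\Z$. Its complement has volume $O(1/n)$. In the initial digit extraction, the argument of a threshold gate is a coordinate of $x$ minus an element of $2^{-k}\Z$. The arguments of all later threshold gates are dyadic rationals with $O(k)$ digits. Hence there is $\varrho=n^{-O(1)}$ such that, for $x\in G$, each argument is either nonnegative or at most $-\varrho$. All weights, values and numbers of inputs are at most $n^{O(1)}$.

Let $\lambda=n^{-C}$. Replace the threshold gates and the linear gates, respectively, by
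\begin{align*}
v\mapsto\rho\Bigl(\frac{v+\varrho/2}{\lambda}\Bigr),\qquad v\mapsto\frac{\eta(t_0+\lambda v)-\eta(t_0)}{a_3\lambda}.
\end{align*}
Let $x\in G$. If the argument of a threshold gate is perturbed by at most $\varrho/4$, its output has error $O(\lambda/\varrho)$. A linear gate adds the error $O(\lambda v^2)$. By induction over the boundedly many layers, all errors are at most $\lambda n^{O(1)}$ once $C$ is large, and the exponent does not depend on $C$. Fix $C$ so large that all errors are at most $1/n$.

A final affine layer combines the digits and subtracts $F'$. Each gate has become at most two units and each wire at most four weights, and additive constants are absorbed in the biases. We obtain a DNN $g$ with $O(1)$ layers and $O(T/\log n)$ nonzero parameters of size $n^{O(1)}$. On $G$, we have $|g(x)-\tilde f(\bar x)|\lesssim1/n$. On all of $I^D$, we have $|g|\le F'(2\|\rho\|_\infty+1)=:F_0$. Together with \eqref{eq:tilde}, this proves the theorem.
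\end{proof}

\section{Proofs of Theorem \ref{thm:gen} and Corollary \ref{cor:rate}}\label{app:gen}

We use Lemma 4 of \citet{SH20}, after rescaling the noise. It states that if $f^*$ and all members of a class $\mG$ are bounded by a constant, then the least squares estimator $\hat f$ over $\mG$ satisfies
\begin{align}
R(\hat f,f^*)\lesssim\inf_{g\in\mG}\|g-f^*\|_{L^2(P_X)}^2+\frac{1+\log\mN(1/n,\mG)}{n}. \label{eq:oracle}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $S\le n$. After deleting units with no nonzero outgoing weight, a network in $\mG(L,S,B)$ has at most $S$ units in each hidden layer. So there are $n^{O(S)}$ choices for the depth and the positions of the nonzero parameters. Since $\eta$ is Lipschitz and $L$ is fixed, the map from the parameters to the function is $n^{O(1)}$-Lipschitz in the uniform norm. Discretizing the parameters gives
\begin{align*}
\log\mN(1/n,\mG(L,S,B))\lesssim S\log n .
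\end{align*}
For $S\ge C_0T/\log n$, Theorem \ref{thm:approx} and \eqref{eq:oracle} now give $R(\hat f_S,f^*)\lesssim(T+S\log n)/n\lesssim(S\log n)/n$. The same bound holds when only half of the sample is used.

Condition on the first half, and apply \eqref{eq:oracle} to the class $\{\hat f_1,\dots,\hat f_n\}$ and the second half. This gives $R(\hat f^{DL},f^*)\lesssim\min_SR(\hat f_S,f^*)+(\log n)/n$. Take $S=\lceil C_0T/\log n\rceil$. If this exceeds $n$, the claim is trivial because all functions are bounded.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The claim on $\mF^{PS}(\Delta)$ is case (b) of Theorem \ref{thm:gen}. Now let $\alpha\ge1$. There are $O(n^{D/(2\beta+D)})$ dyadic cubes with side larger than $n^{-1/(2\beta+D)}$. Let $Q$ be any other cube counted by $N_n(f^*)$, and let $l$ be its level. Then $Q$ meets some $\Gamma_j$.

Since $h_j$ is Lipschitz, all of $Q$ is within $C2^{-l}\le r_n:=Cn^{-1/(2\beta+D)}$ of $\gamma_j(y)$, for every $y$ in the projection of $Q$ along the $d_j$-th axis. Also, only $O(1)$ cubes of level $l$ that meet $\Gamma_j$ have the same projection. Put $v_j(y)=\sup_{|x-\gamma_j(y)|\le r_n}\omega_{f^*}(x)$. The number of these cubes is therefore at most a constant times
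\begin{align*}
\sum_j\int_{I^{D-1}}\sum_{l\ge0}2^{l(D-1)}\mone_{\{2^{l(\alpha+D-1)}<nv_j(y)^2\}}\,dy\lesssim n^{(D-1)/(\alpha+D-1)}\mE_{r_n}(f^*).
\end{align*}
Case (a) of Theorem \ref{thm:gen} gives \eqref{rate:energy}. On $\mF(\Delta)$ we have $\mE_r\le J\Delta^\kappa$, which gives \eqref{rate:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}\label{app:lower}

We use Assouad's lemma \citep[Theorem 2.12]{Tsy09} in the following form. Let $g_1,\dots,g_K$ have disjoint supports and satisfy $\|g_i\|_2^2\asymp1/n$. If $\mU$ contains $f_0+\sum_ie_ig_i$ for all $e\in\{0,1\}^K$, then $\mR(\mU)\gtrsim K/n$. Indeed, changing one $e_i$ changes the law of the sample by a bounded Kullback--Leibler divergence.

By a \emph{bump} of width $w\le1$ and order $s$, we mean a translate of $cw^s\chi(\cdot/w)$. Here $\chi\ge0$ is a fixed nonzero smooth function with compact support in the open unit cube. If the constant $c$ is small, every sum of bumps of order $s$ with disjoint supports lies in $H^s_{1/4}$, even when the widths differ.

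\medskip\noindent\textbf{(i).}
The upper bounds are in Corollary \ref{cor:rate}. For the first term of the lower bound, take $f_0=0$ and $K\asymp w^{-D}$ bumps of order $\beta$ and width $w=n^{-1/(2\beta+D)}$. The resulting functions lie in $\mF^{PS}(0)$, so $\mR\gtrsim n^{-2\beta/(2\beta+D)}$.

For the second term we may assume $n\Delta^2\ge1$, since otherwise it is at most $1/n$. Take $K\asymp w^{-(D-1)}$ bumps on $I^{D-1}$ of order $\alpha$ and width $w=(n\Delta^2)^{-1/(\alpha+D-1)}$. Consider the functions $(\Delta\wedge1)\mone_{\{z\le h(y)\}}$, where $h$ is $1/2$ plus any subset of the bumps. They lie in $\mF^{PS}(\Delta)$, and each bump contributes a function with squared norm of order $\Delta^2w^{\alpha+D-1}=1/n$. Hence $\mR\gtrsim K/n\asymp\Delta^\kappa n^{-\alpha/(\alpha+D-1)}$.

\medskip\noindent\textbf{(ii).}
Let $v(y)=|f_1-f_2|(y,h(y))$, so that $\mE_0(f^h)=\int v^\kappa$. Every $f\in\mU_r$ has $\omega_f\le|f_1-f_2|$ on $I^D$. Hence $\mE_{r_n}(f)\le\int(v+C(r+r_n)^{\beta\wedge1})^\kappa$. The condition on $\alpha$ makes the first term of \eqref{rate:energy} negligible, and the upper bound follows.

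Since $v$ is continuous, there are finitely many disjoint open cubes $U_i\subset I^{D-1}$ and numbers $v_i>0$ such that $v_i<v<2v_i$ on the closure of $U_i$, and the cubes carry at least half of $\int v^\kappa$. In $U_i$, place disjoint bumps of order $\alpha$ and width $w_i=(nv_i^2)^{-1/(\alpha+D-1)}$. For large $n$, at least $\mathrm{vol}(U_i)w_i^{-(D-1)}/2$ of them fit. For large $n$ also, adding any subset of the bumps to $h$ gives an element of $\mU_r$, and each bump contributes a function with squared norm of order $v_i^2w_i^{\alpha+D-1}=1/n$. Therefore
\begin{align*}
\liminf_{n\to\infty}n^{\alpha/(\alpha+D-1)}\mR(\mU_r)\gtrsim\sum_i\mathrm{vol}(U_i)v_i^\kappa\gtrsim\mE_0(f^h).
\end{align*}
This completes the proof. \qed

\section{Proofs of Theorem \ref{thm:linear} and Corollary \ref{cor:phase}}\label{app:lin}

Since $p_X\asymp1$, we may work with the norm $\|\cdot\|_2$.

\subsection{Lower Bound}

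\begin{lemma}\label{lem:hs}
For $\nu\in\{0,1\}$, let $g_{b,c}(y,z)=(b\cdot y+c-z)_+^\nu$, where $t_+^0=\mone_{\{t\ge0\}}$. Every Hilbert--Schmidt operator $A$ on $L^2(I^D)$ satisfies
\begin{align*}
\sup\Bigl\{\|g_{b,c}-Ag_{b,c}\|_2^2:b\in[0,\tfrac1{8D}]^{D-1},\ c\in[\tfrac14,\tfrac34]\Bigr\}\gtrsim(1+\|A\|_{HS}^2)^{-(2\nu+1)/D}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\psi(t)=\sum_{i=0}^{D+1}(-1)^i\binom{D+1}{i}(t+i)_+^\nu$. This function is nonzero and supported in $[-D-1,0]$. Its Fourier transform satisfies $|\hat\psi(s)|=|e^{2\pi\mathrm is}-1|^{D+1}/|2\pi s|^{\nu+1}$, so $|\hat\psi(s)|^2\lesssim|s|^{D-1}$ on $\R$. For $0<\delta\le1/(4D+4)$, put
\begin{align*}
G_{b,c}=\sum_{i=0}^{D+1}(-1)^i\binom{D+1}{i}g_{b,c+i\delta}=\delta^\nu\psi\Bigl(\frac{b\cdot y+c-z}{\delta}\Bigr).
\end{align*}
Let $\Theta=[0,\frac1{8D}]^{D-1}\times[\frac14,\frac12]$. For $(b,c)\in\Theta$, the support in $z$ lies inside $I$, so $\|G_{b,c}\|_2^2\asymp\delta^{2\nu+1}$.

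Take $\phi\in L^2(I^D)$ and extend it by zero. The Fourier transform of $c\mapsto\langle G_{b,c},\phi\rangle$ is $\delta^{\nu+1}\hat\psi(\delta s)\hat\phi(-sb,s)$. Plancherel's theorem and the substitution $\xi=-sb$ give
\begin{align*}
\int_{\R^{D-1}}\int_\R\langle G_{b,c},\phi\rangle^2dc\,db=\delta^{2\nu+2}\iint\frac{|\hat\psi(\delta s)|^2}{|s|^{D-1}}|\hat\phi(\xi,s)|^2d\xi\,ds\lesssim\delta^{2\nu+1+D}\|\phi\|_2^2 .
\end{align*}
Summing over $\phi=A^*e_i$ for an orthonormal basis $(e_i)$ yields $\int_\Theta\|AG_{b,c}\|_2^2\lesssim\delta^{2\nu+1+D}\|A\|_{HS}^2$. Let $\delta$ be a small constant times $(1+\|A\|_{HS}^2)^{-1/D}$. Then $\|AG_{b,c}\|_2\le\|G_{b,c}\|_2/2$ for some $(b,c)\in\Theta$, and
\begin{align*}
\delta^{\nu+1/2}\lesssim\|G_{b,c}-AG_{b,c}\|_2\le2^{D+1}\max_{0\le i\le D+1}\|g_{b,c+i\delta}-Ag_{b,c+i\delta}\|_2 .
\end{align*}
Since $c+i\delta\le3/4$, the lemma follows.
\end{proof}

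Let $\hat f$ be linear and put $V=\sum_i\Ep\|\Upsilon_i\|_2^2$. We may assume $V<\infty$, since otherwise the risk is infinite. The operator $Af=\Ep\sum_i\Upsilon_if(X_i)$ has the kernel $p_X(x')\sum_i\Ep[\Upsilon_i(x)\mid X_i=x']$. The Cauchy--Schwarz and Jensen inequalities give $\|A\|_{HS}^2\le n\|p_X\|_\infty V$. With $t=\|A\|_{HS}^2$, another use of Jensen's inequality gives
\begin{align*}
\Ep\|\hat f-f\|_2^2=\Ep\Bigl\|\sum_i\Upsilon_if(X_i)-f\Bigr\|_2^2+\sigma^2V\gtrsim\|Af-f\|_2^2+t/n .
\end{align*}
The class $\mF^{PS}(\Delta)$ contains $(\Delta\wedge1)g_{b,c}$ for $\nu=0$, and $g_{b,c}/2$ for $\nu=1$. Let $R^*$ be the maximal risk of $\hat f$ on this class. By Lemma \ref{lem:hs},
\begin{align*}
R^*+\frac1n\gtrsim\Delta^2(1+t)^{-1/D}+(1+t)^{-3/D}+\frac{1+t}{n}\gtrsim\Delta^{2D/(D+1)}n^{-1/(D+1)}+n^{-3/(D+3)} .
\end{align*}
Theorem \ref{thm:minimax} gives $R^*\gtrsim n^{-2\beta/(2\beta+D)}\ge1/n$. Together these prove the lower bound in Theorem \ref{thm:linear}.

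\subsection{Upper Bound}

Let $s=\min\{\beta,3/2\}$, and divide $I^D$ into closed cubes of side $w$, where $1/w$ is an integer.

\begin{lemma}\label{lem:zero}
Let $g$ lie in a H\"older ball of order $s$ and bounded radius. Then $\sum_Qw^D\sup_Qg^2\lesssim w^{2s}$, where the sum is over the cubes on which $g$ has a zero.
\end{lemma}

\begin{proof}
For $s\le1$, each such cube has $\sup_Q|g|\lesssim w^s$. Let $s>1$ and $t_Q=\max_d\sup_Q|\partial_dg|$, so that $\sup_Q|g|\le Dwt_Q$. The cubes with $t_Q\le Cw^{s-1}$ contribute $O(w^{2s})$. If $C$ is large, then on each remaining cube some partial derivative satisfies $|\partial_dg|\ge t_Q/2\ge w^{s-1}$. These cubes contribute at most a constant times
\begin{align*}
w^2\sum_d\int_{I^D}|\partial_dg|^2\,\mone_{\{|g|\le2Dw|\partial_dg|,\ |\partial_dg|\ge w^{s-1}\}} .
\end{align*}
It suffices to bound the integral by $O(w^{2s-2})$ on each segment parallel to the $d$-th axis. Write $g'=\partial_dg$ on such a segment.

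For $t=2^iw^{s-1}$ with $i\ge0$, consider the components $U$ of $\{t/2<|g'|<4t\}$ that meet $\{t\le|g'|<2t\}$. Since $g'$ is bounded and H\"older continuous, each has length $|U|\gtrsim t^{1/(s-1)}$. On $U$, the function $g$ is monotone with slope at least $t/2$, so $|g|\le4Dwt$ holds on a set of length $O(w)$. The integral over $U\cap\{t\le|g'|<2t\}$ is therefore at most a constant times
\begin{align*}
t^2w\lesssim|U|\,w\,t^{2-1/(s-1)}\le|U|\,w^{2s-2},
\end{align*}
where we used $2-1/(s-1)\le0$. Each point lies in $\{t/2<|g'|<4t\}$ for at most three values of $t$. So the lengths $|U|$ sum to at most $3$.
\end{proof}

Let $f\in\mF(\Delta)$. On each cube $Q$, apply Lemma \ref{lem:select} with $p_m=f_m$, $\varepsilon=0$ and $\tau=\sup_Q\omega_f$.

If $Q$ misses $\Gamma$, then $\tau=0$, and the difference of any linked pair has a zero in $Q$. Apply Lemma \ref{lem:zero} to each $f_m-f_{m'}$. It shows that replacing $f$ by a single branch on each of these cubes costs $O(w^{2s})$ in squared norm.

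The cubes that meet $\Gamma$ have total volume $O(w)$, because $\alpha\ge1$. On them, linked pairs differ by $O(\Delta+w^{\beta\wedge1})$. They cost $O(\Delta^2w+w^{1+2(\beta\wedge1)})=O(\Delta^2w+w^{2s})$.

Each branch is within $O(w^s)$ of an affine function on each cube. So $f$ has squared distance $O(w^{2s}+\Delta^2w)$ from the space of piecewise affine functions on the grid. Let $(\phi_a)$ be an orthonormal basis of this space, which has dimension $(D+1)w^{-D}$. The linear estimator
\begin{align*}
\hat f=\sum_a\Bigl(\frac1n\sum_{i\in[n]}\frac{Y_i\phi_a(X_i)}{p_X(X_i)}\Bigr)\phi_a
\end{align*}
has unbiased coefficients with variance $O(1/n)$. Its risk is $O(w^{2s}+\Delta^2w+w^{-D}/n)$. The choice $1/w=\lceil\max\{n^{1/(2s+D)},(n\Delta^2)^{1/(D+1)}\}\rceil$ gives \eqref{rate:lin}. This completes the proof of Theorem \ref{thm:linear}. \qed

\begin{proof}[Proof of Corollary \ref{cor:phase}]
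Let $e_0=2\beta/(2\beta+D)$. By Corollary \ref{cor:rate} and Theorems \ref{thm:minimax} and \ref{thm:linear}, the two risks have the orders $n^{-e_{DL}}$ and $n^{-e_{\mathrm{lin}}}$, where
\begin{align*}
e_{DL}=\min\Bigl\{e_0,\ 1-\frac{(1-2\theta)_+(D-1)}{\alpha+D-1}\Bigr\},\qquad
e_{\mathrm{lin}}=\min\Bigl\{e_0,\ \frac3{D+3},\ 1-\frac{(1-2\theta)_+D}{D+1}\Bigr\}.
\end{align*}
The second entry of $e_{DL}$ is strictly larger than $e_{\mathrm{lin}}$. For $\theta<1/2$, this follows from $(D-1)/(\alpha+D-1)<D/(D+1)$. For $\theta\ge1/2$, that entry equals one. Hence $e_{DL}\ge e_{\mathrm{lin}}$, with strict inequality exactly when $e_{\mathrm{lin}}<e_0$. The latter condition is \eqref{cond:phase}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Amir and Levin(2018)]{AL18}
A.~Amir and D.~Levin. High order approximation to non-smooth multivariate functions. \emph{Computer Aided Geometric Design}, 63, 2018.

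\bibitem[Arias-Castro et~al.(2012)]{ASW12}
E.~Arias-Castro, J.~Salmon, and R.~Willett. Oracle inequalities and minimax rates for non-local means and related adaptive kernel-based methods. \emph{SIAM Journal on Imaging Sciences}, 5, 2012.

\bibitem[Bartlett et~al.(1998)]{BMM98}
P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.

\bibitem[Basu et~al.(2006)]{BPR06}
S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem[Birman and Solomyak(1967)]{BS67}
M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik}, 2, 1967.

\bibitem[Bourdaud and Meyer(1991)]{BM91}
G.~Bourdaud and Y.~Meyer. Fonctions qui op\`erent sur les espaces de Sobolev. \emph{Journal of Functional Analysis}, 97, 1991.

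\bibitem[Cand\`es(2003)]{Can03}
E.~J. Cand\`es. Ridgelets: estimating with ridge functions. \emph{Annals of Statistics}, 31, 2003.

\bibitem[Chandra et~al.(1984)]{CSV84}
A.~K. Chandra, L.~Stockmeyer, and U.~Vishkin. Constant depth reducibility. \emph{SIAM Journal on Computing}, 13, 1984.

\bibitem[Chandrasekaran et~al.(2009)]{CWBB09}
V.~Chandrasekaran, M.~B. Wakin, D.~Baron, and R.~G. Baraniuk. Representation and compression of multidimensional piecewise functions using surflets. \emph{IEEE Transactions on Information Theory}, 55, 2009.

\bibitem[Collins(1975)]{Col75}
G.~E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In \emph{Automata Theory and Formal Languages}, Lecture Notes in Computer Science 33. Springer, 1975.

\bibitem[Imaizumi and Fukumizu(2019)]{IF19}
M.~Imaizumi and K.~Fukumizu. Deep neural networks learn non-smooth functions effectively. In \emph{AISTATS}, 2019.

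\bibitem[Imaizumi and Fukumizu(2022)]{IF22}
M.~Imaizumi and K.~Fukumizu. Advantage of deep neural networks for estimating functions with singularity on hypersurfaces. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2011.02256.

\bibitem[Korostelev and Tsybakov(1993)]{KT93}
A.~P. Korostelev and A.~B. Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.

\bibitem[Liu et~al.(2025)]{LCL25}
H.~Liu, J.~Cheng, and W.~Liao. Deep neural networks are adaptive to function regularity and data distribution in approximation and estimation. \emph{Journal of Machine Learning Research}, 26, 2025.

\bibitem[Liu et~al.(2026)]{LWWZ26}
Y.~Liu, Z.~Wang, L.~Wu, and S.~Zhang. Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations. arXiv:2602.19691, 2026.

\bibitem[Nagler(2026)]{Nag26}
T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

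\bibitem[Ohn and Kim(2022)]{OK22}
I.~Ohn and Y.~Kim. Nonconvex sparse regularization for deep neural networks and its optimality. \emph{Neural Computation}, 34, 2022.

\bibitem[Parhi and Nowak(2023)]{PN23}
R.~Parhi and R.~D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. \emph{IEEE Transactions on Information Theory}, 69, 2023.

\bibitem[Petersen and Voigtlaender(2018)]{PV18}
P.~Petersen and F.~Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. \emph{Neural Networks}, 108, 2018.

\bibitem[Schmidt-Hieber(2020)]{SH20}
J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48, 2020.

\bibitem[Scholtes(2012)]{Sch12}
S.~Scholtes. \emph{Introduction to Piecewise Differentiable Equations}. Springer, 2012.

\bibitem[Siegel(2023)]{Sie23}
J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{Journal of Machine Learning Research}, 24, 2023.

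\bibitem[Siegel and Xu(2024)]{SX24}
J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Foundations of Computational Mathematics}, 24, 2024.

\bibitem[Tsybakov(2009)]{Tsy09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Yarotsky(2018)]{Yar18}
D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{COLT}, 2018.

\bibitem[Yomdin and Comte(2004)]{YC04}
Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer, 2004.

\end{thebibliography}

\end{document}
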